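\documentclass[12pt]{article}
\usepackage{fullpage,amsthm,amsmath,amssymb,algorithm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\Del}{\Delta}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Ldim}{\mathrm{Ldim}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\half}{\tfrac12}

\title{Distributed Exploration and the Littlestone Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which exploration problems can be divided among $k$ players who seldom communicate. For finding the best arm of a single bandit, Hillel et al.\ (2013) showed that one round of communication yields a speed-up of $\sqrt k$. We consider contextual bandits with an arbitrary policy class, explored by serial strategies that find the best action in adaptively chosen contexts. We prove that all such strategies admit a polynomial speed-up if and only if the class is \emph{online learnable}, that is, has finite Littlestone dimension. For every such class we determine the optimal one-round speed-up. Up to logarithmic factors it is $k^{1/(d+1)}$, where the integer $d$ is a combinatorial dimension of the class, equal to~$1$ for a single bandit. With $r$ rounds we obtain $k^{r/(r+d)}$, the best possible bound in terms of $r$ and $d$. If the Littlestone dimension is infinite, no fixed number of players and rounds can guarantee more than a constant speed-up on long tasks.
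\end{abstract}

\section{Introduction}

Exploration is efficient because it is adaptive: each experiment is chosen in the light of earlier ones. This makes it hard to distribute, since a machine that does not hear from the others cannot adapt to what they have found.

\citet{hillel} discovered that in multi-armed bandits (MAB) the obstacle can be partly overcome. If $k$ players explore in isolation and speak once, at the end, they can find the best arm about $\sqrt k$ times faster than one player. \citet{tao} raised the speed-up to $k^{r/(r+1)}$ using $r$ rounds. In both results the number of rounds is independent of the size and the hardness of the instance.

Most exploration tasks have more structure than a single bandit. A learner looking for a good policy compares the actions in one context, and the winner tells it which context to examine next. An active learner chooses the next point to label from the labels it has seen. Some of these tasks, such as binary search, gain almost nothing from players who do not communicate. What separates them from best-arm identification, and what speed-ups lie in between?

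We answer both questions for arbitrary policy classes. The dividing line is the Littlestone dimension, which characterizes learnability in the mistake-bound model. When it is finite, every serial strategy can be distributed with a polynomial speed-up in one round, and with a nearly linear speed-up in $O(\log k)$ rounds. When it is infinite, some strategies cannot be accelerated by more than a constant. Moreover, the optimal one-round speed-up of an infinite class is always one of
\[
k^{1/2},\quad k^{1/3},\quad k^{1/4},\quad\ldots,\quad 1,
\]
up to logarithmic factors, and a simple invariant of the class says which. The theorem of \citet{hillel} is the first entry in this list.

\subsection{Related Work}

Our model of communication is that of \citet{hillel}. The closest later work is by \citet{tao}. Besides the algorithm mentioned above, they proved a lower bound placing the optimal exponent for a single bandit at $1-\Theta(1/r)$. Subsequent papers treat the top $m$ arms \citep{kzz}, the size of messages \citep{kz}, heterogeneous agents \citep{reda} and kernel bandits \citep{du}. Each concerns one particular structure. Parallel exact learning has been studied without noise and with synchronization after each step \citep{bshouty}. We know of no earlier characterization of the classes whose exploration can be distributed in few rounds.

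The Littlestone dimension was introduced by \citet{littlestone} and extended to many labels by \citet{daniely}. Its finiteness also characterizes private learnability \citep{almm,blm}. For binary classes, our integer invariant is closely related to the thicket density of \citet{bhaskar}, which he identifies with Shelah's $\omega$-rank. Lemma~\ref{lem:initial} is in the spirit of his growth bounds.

Several ingredients of our proofs have earlier sources. Letting each player explore a random subset of arms is the idea of \citet{hillel}. The rank of a decision tree is due to \citet{eh}. Describing a computation by the few places where a default prediction fails is the idea behind the experts of \citet{bps} and the quantum algorithms of \citet{linlin}. Our hard instances nest the random ``pyramids'' of gaps of \citet{tao}, who also showed that adaptivity within a round is of little use on them. The counting argument in Theorem~\ref{thm:infinite} is a variant of the classical one for parallel search \citep{snir}.

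\section{Problem Setup and Statement of Results}

There are countable sets $X$ of contexts and $Y$ of actions, and a known class of policies $\Pi\subseteq Y^X$. An \emph{arm} is a pair $(x,a)\in X\times Y$. Pulling it returns an independent $[0,1]$-valued reward with unknown mean $p_{x,a}$. A policy $\pi$ \emph{takes} the arm $(x,a)$ if $\pi(x)=a$. An instance is \emph{realizable} if some $\pi\in\Pi$ takes the unique best arm of every context.

\paragraph{Strategies.}
A \emph{strategy} is a finite rooted tree. Each internal node has a context and at least two outgoing edges, labelled by distinct arms of that context. The strategy is run by starting at the root and repeatedly following the edge of largest mean. The edges followed, and the path and leaf they determine, are called \emph{true}. The other edges leaving nodes of this path are called \emph{false}. For a false edge $e$, let $\Del_e$ be the gap between its mean and that of the true edge at its node. The \emph{cost} of the instance is
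\[
H=\sum_{e\text{ false}}\frac1{\Del_e^2},
\]
taken to be infinite if the run meets a tie. One player can carry out the run with $\tilde O(H)$ pulls by Successive Elimination \citep{evendar}. For a tree with one internal node, $H$ is the usual hardness measure of best-arm identification.

A tree is a \emph{$\Pi$-strategy} if for each leaf some policy in $\Pi$ takes all the edges leading to it. Any deterministic procedure that learns about a member of $\Pi$, or of a subclass, by asking for optimal actions has this form once impossible answers are pruned. The contexts along a path of a $\Pi$-strategy are necessarily distinct. To \emph{restrict} a strategy to a set of leaves, we delete the branches containing none of them and bypass the nodes left with one child. A restriction of a $\Pi$-strategy is a $\Pi$-strategy.

\paragraph{Speed-up.}
Each of $k$ players pulls one arm per time step for $T$ steps. There are $r$ communication rounds at predetermined steps, the last at the end of the game, in which all players broadcast. The players know the strategy, may pull any arms, and must output the true leaf. Let $H^\star$ be the supremum of the values $H$ such that, for every $\Pi$-strategy, some algorithm succeeds with probability at least $2/3$ on all realizable instances of cost at most $H$. The \emph{speed-up} of the class is
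\[
S_\Pi(k,r,T)=H^\star/T .
\]
The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides constants depending on $\Pi$, and powers of $r$ and $\log(kT)$.

\paragraph{Two dimensions.}
The Littlestone dimension $\Ldim(\Pi)$ is the largest depth of a complete binary tree that is a $\Pi$-strategy.

For $b\ge2$, a \emph{$b$-fan} is a tree of one of two kinds. A \emph{wide} fan is one node with $b$ outgoing edges, called its \emph{teeth}. A \emph{long} fan is a path of $b$ binary nodes ending in a leaf, and its teeth are the $b$ edges that leave the path. A \emph{$(0,b)$-comb} is a single leaf. A \emph{$(d,b)$-comb} is a $b$-fan with a $(d-1,b)$-comb attached to each tooth. The \emph{comb dimension} $d(\Pi)$ is the supremum of the integers $d$ such that for every $b$, some $(d,b)$-comb is a $\Pi$-strategy.

A $(d,2)$-comb restricts to a complete binary tree of depth $d$, and a complete binary tree of depth $bd$ restricts to a $(d,b)$-comb. Hence
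\[
d(\Pi)\le\Ldim(\Pi),\qquad\text{and}\qquad d(\Pi)<\infty\iff\Ldim(\Pi)<\infty .
\]
For example, the class $\Pi_d$ of all policies on $d$ contexts with infinitely many actions has comb dimension $d$, and $\Pi_1$ is the ordinary MAB problem. The indicators of sets of at most $d$ points in an infinite domain also have comb dimension $d$. Thresholds and halfspaces have infinite dimension. We assume $d(\Pi)\ge1$ throughout. This excludes only finite classes, by Lemma~\ref{lem:initial} below.

\subsection{Baseline approaches}

Players who share every reward can simulate the serial run with a nearly linear speed-up. Players who apply the algorithm of \citet{hillel} node by node need one round for each node on the true path, and there may be $\Omega(H)$ such nodes. Players who examine all nodes at once face a tree that may have $\Omega(H^d)$ arms. None of these approaches gives a general speed-up in a bounded number of rounds.

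One might worry that strategies are a weak serial baseline. The standard greedy argument \citep[cf.][]{dasgupta} shows that for binary active learning with given noise margins, they are nearly optimal among all algorithms.

\begin{lemma}\label{lem:baseline}
Let $|Y|=2$, let $F\subseteq\Pi$ be finite, and let $\gamma_x\in(0,\half]$ for $x\in X$. Consider the instances whose optimal policy is in $F$ and whose gap in each context $x$ is at least $\gamma_x$. If some serial algorithm identifies the optimal policy of each such instance with probability $2/3$ using $Q$ pulls, then some $\Pi$-strategy identifies it at cost at most $108\,Q\ln|F|$.
\end{lemma}

\begin{proof}
Let $V\subseteq F$ with $|V|\ge2$. Let $g$ be its pointwise majority, and $\phi_x$ the fraction of $V$ disagreeing with $g$ at $x$. Associate with each policy the Bernoulli instance with means $\half\pm\half\gamma_x$ in which it is optimal. We use here, and again later, that
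\begin{equation}\label{eq:kl}
\mathrm{KL}(\mathrm{Ber}(q)\,\|\,\mathrm{Ber}(q'))\le6(q-q')^2\qquad\text{for } q'\in[\tfrac14,\tfrac34].
\end{equation}
On the instance of $g$, the output equals a uniformly random $\pi\in V$ with probability at most $1/2$. By Pinsker's and Jensen's inequalities, the average divergence between the runs on $g$ and on $\pi$ is at least $1/18$. By \eqref{eq:kl}, some $x$ has $\phi_x\gamma_x^2\ge1/(108Q)$. The strategy queries such an $x$ for the set $V$ of policies still possible. This costs at most $108Q\phi_x$ and multiplies $|V|$ by at most $1-\phi_x$, so the values $\phi_x$ along a path sum to at most $\ln|F|$.
\end{proof}

\subsection{Our results}

Table~\ref{tab} lists our results. Together they give the following classification.

\begin{theorem}\label{thm:main}
Let $\Pi$ have comb dimension $d\ge1$.
\begin{itemize}
\item If $\Ldim(\Pi)<\infty$, then for $T\ge10r\,\Ldim(\Pi)$,
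\[
S_\Pi(k,1,T)=\tilde\Theta\big(k^{1/(d+1)}\big)\qquad\text{and}\qquad S_\Pi(k,r,T)=\tilde\Omega\big(k^{r/(r+d)}\big).
\]
The second bound is tight if $r$ divides $d$, if $d=1$, or if $\Pi=\Pi_d$.
\item If $\Ldim(\Pi)=\infty$, then $S_\Pi(k,r,T)\le4+O(r\log(2k)/T)$ for all $k,r,T$.
\end{itemize}
\end{theorem}

Our algorithm fixes a default edge at each node so that every path departs from the defaults at most $\Ldim(\Pi)$ times. Each player tries to find the departures of the true path, either by guessing them or by testing a sparse random subset of the candidates. Most players go astray, but enough reach each part of the true path to sample it well. The guesses follow weights that count, at each stage, only a bounded number of the heaviest alternatives. This truncation makes the total weight independent of the size of the tree, and it is where the comb dimension enters. Each round then divides the total weight by a fixed factor.

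For the lower bound we hide a random path in a comb, and show that the players' knowledge of it advances by only $d/r$ levels per round. This number may be a fraction, so the proof also measures progress inside a single fan.

\begin{table}[ht]
\centering
\begin{tabular}{l||c|c|l}
\hline
\textsc{Class}&\textsc{Rounds}&\textsc{Speed-up}&\textsc{Source}\\
\hline\hline
Single bandit&$1$&$\sqrt k$&\citet{hillel}\\
&$r$&$\ge k^{r/(r+1)}$&\citet{tao}\\
\hline
Any class with $d<\infty$&$1$&$k^{1/(d+1)}$&Theorems \ref{thm:one}, \ref{thm:lbone}\\
&$r$&$\ge k^{r/(r+d)}$&Theorems \ref{thm:multi}, \ref{thm:lbmulti}\\
&$O(d\log k)$&$k$&Theorem \ref{thm:multi}\\
\hline
Any class with $d=\infty$&$r$&$1$&Theorem \ref{thm:infinite}\\
\hline
\end{tabular}
\caption{Earlier and new results, without logarithmic factors.}\label{tab}
\end{table}

\section{One Communication Round}

In this section $d=d(\Pi)$ is finite. Section~\ref{sec:alg} gives the algorithm and Section~\ref{sec:lb} the matching lower bound. We state the lemmas for a general number of rounds, so that Section~\ref{sec:multi} can reuse them. Put
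\[
D=\max\{2,\Ldim(\Pi)\},\qquad\Lambda=2\ln(4kT),\qquad\eps_t=\sqrt{\Lambda/t}.
\]

\subsection{The Algorithm}\label{sec:alg}

Fix a $\Pi$-strategy. A leaf has \emph{rank} $0$. The rank of an internal node is the largest rank of a child, plus one if two children attain it. A tree of rank $\rho$ restricts to a complete binary tree of depth $\rho$, so all ranks are at most $D$.

At each internal node, choose one edge to a child of largest rank and call it \emph{main}. All other edges are \emph{exits}. The main edges divide the tree into paths, called \emph{stems}, each ending in a leaf. An exit strictly lowers the rank. Hence a path from the root meets at most $D$ stems that have exits.

The algorithm has integer parameters $M\ge2D$ and $u\ge1$. It maintains a set $\cL$ of \emph{live} leaves, initially all of them. The \emph{weight} of a stem $s$ is defined from the bottom up by
\[
W(s)=\mathbf 1\{\text{the leaf of $s$ is live}\}+\big(\text{sum of the $M$ largest weights of exits of } s\big),
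\]
where the weight $W(e)$ of an exit is that of the stem it leads to. If $s$ has fewer than $M$ exits we sum them all. The exits in the sum are the \emph{top} exits of $s$, and any other exit satisfies $W(e)\le W(s)/M$. We write $W$ for the weight of the root stem. Two live leaves must separate on some stem, which then has weight at least $2$. Thus $W\le1$ implies $|\cL|\le1$.

An exit is \emph{heavy} if $W(e)\ge32\Lambda W/k$. An exit $e$ is a \emph{rival} of a leaf if the path to that leaf passes through the node of $e$ and leaves it by another edge, which is either main or an exit of weight at least $W(e)$.

\begin{algorithm}[ht]
\caption{\textsc{One round}}\label{alg}
\medskip
\noindent Weights are computed from the live set $\cL$ at the start of the round. Each player independently performs steps 1--4, starting with $s$ equal to the root stem.
\begin{enumerate}
\item \textsc{Guess}: for each stem $s'$ of positive weight, independently draw a set $E_{s'}$ of its exits.
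\begin{itemize}
\item With probability $1-1/D$, choose at most one top exit, taking $e$ with probability $W(e)/W(s')$.
\item With probability $1/D$, include each non-top exit $e$ independently with probability $2D\,W(e)/W(s')$.
\end{itemize}
\item \textsc{Scan}: visit the nodes of $s$ from the top. While the current node has undiscarded members of $E_s$, make \emph{sweeps}, pulling each of them and the main arm once. After the $t$th sweep at a node, discard any exit whose average is more than $2\eps_t$ below that of another arm in the sweep.
\item If all of $E_s$ is discarded, stop pulling. Otherwise, after $5u$ pulls on $s$, follow the first undiscarded member of $E_s$ and repeat step 2 on the stem it leads to.
\item Broadcast the observed rewards and the discarded exits.
\end{enumerate}
\noindent All players then perform steps 5--6.
\begin{enumerate}
\setcounter{enumi}{4}
\item Let $n_e$ and $\hat p_e$ be the pooled count and average of the arm of $e$. An edge $e$ is \emph{discarded} if some player discarded it, or if $\hat p_e+\eps_{n_e}<\hat p_{e'}-\eps_{n_{e'}}$ for an edge $e'$ at the same node.
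\item Remove from $\cL$ every leaf below a discarded edge, and every leaf whose undiscarded heavy rivals have total weight more than $MW/k$.
\end{enumerate}
\end{algorithm}

Algorithm~\ref{alg} uses at most $5Du$ pulls per player. At the end the players output a live leaf, or an arbitrary leaf if none is left.

\begin{theorem}\label{thm:one}
There is a constant $c=c(\Pi)>0$ such that for every $\Pi$-strategy and $T\ge5D$, $k$ players communicating once can find the true leaf with probability at least $2/3$ on every instance, realizable or not, of cost
\[
H\le c\,T\,k^{1/(d+1)}/\Lambda^2 .
\]
\end{theorem}

The proof rests on three lemmas. The first bounds the initial weight, the second shows that the true leaf survives, and the third shows that little else does.

\begin{lemma}\label{lem:initial}
There is a constant $B=B(\Pi)\ge1$ such that $W\le BM^d$ for every $\Pi$-strategy.
\end{lemma}

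\begin{lemma}\label{lem:survive}
Suppose that $M\le k$, $5rDu\le T$ and $H\le Mu/(260D\Lambda)$. If Algorithm~\ref{alg} is executed $r$ times in succession, then with probability at least $2/3$ the true leaf is never removed.
\end{lemma}

\begin{lemma}\label{lem:shrink}
Let $\lambda=66D\Lambda M/k$. After an execution of Algorithm~\ref{alg}, the new weight of the root stem satisfies $W'\le\max\{1,\lambda W\}$.
\end{lemma}

\begin{proof}[Proof (of Theorem~\ref{thm:one})]
Let $c_1=1/(66DB)$ and set
\[
M=\big\lfloor c_1(k/\Lambda)^{1/(d+1)}\big\rfloor,\qquad u=\lfloor T/5D\rfloor .
\]
If $M<2D$, then $k^{1/(d+1)}\le2D\Lambda/c_1$, so $34\Lambda H\le T$ for small $c$. In this case one player can run Successive Elimination at each node with the radii $\eps_t$. On the event $\mathcal G$ defined below, it pulls each false edge at most $17\Lambda/\Del_e^2$ times, and so it finishes in time.

Otherwise $M\ge c_1k^{1/(d+1)}/(2\Lambda)$ and $u\ge T/(10D)$, and Lemma~\ref{lem:survive} applies for small $c$. By Lemma~\ref{lem:initial}, $\lambda W\le66DB\Lambda M^{d+1}/k\le1$. Lemma~\ref{lem:shrink} now shows that at most one leaf remains live. With probability at least $2/3$ it is the true one.
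\end{proof}

\subsubsection{Proofs of Lemmas}

\begin{proof}[Proof (of Lemma~\ref{lem:initial})]
Choose $b$ such that no $(d+1,b)$-comb is a $\Pi$-strategy. Let $f(j,\rho)$ be the largest weight of a stem whose subtree has rank at most $\rho$ and does not restrict to a $(j+1,b)$-comb. Every tree restricts to a leaf, so we put $f(-1,\rho)=0$. Also $f(j,0)\le1$.

Fewer than $b^2$ exits of such a stem lead to subtrees that restrict to a $(j,b)$-comb. Otherwise $b$ of them would share a node or lie at distinct nodes, giving a $(j+1,b)$-comb with a wide or a long top fan. Therefore
\[
f(j,\rho)\le1+(b^2-1)f(j,\rho-1)+Mf(j-1,\rho-1).
\]
By induction $f(j,\rho)\le(b^2+1)^\rho M^j$ for $j\ge0$. Take $B=(b^2+1)^D$.
\end{proof}

\begin{proof}[Proof (of Lemma~\ref{lem:survive})]
Order the pulls by round, then by player, then by time. Every average used by the algorithm is taken over consecutive rewards of one arm. Let $\mathcal G$ be the event that for all $t$, every average of $t$ consecutive rewards of an arm is within $\eps_t$ of its mean. Index the at most $kT$ pulled arms by order of first pull. Hoeffding's inequality and a union bound give $\Pr[\mathcal G]\ge1-2(kT)^3e^{-2\Lambda}\ge127/128$. On $\mathcal G$ no true edge is discarded, so it remains to check the second condition of step 6.

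For a false edge $e$ put
\[
\sigma_e=\lfloor16\Lambda/\Del_e^2\rfloor+1\le17\Lambda/\Del_e^2,\qquad
\tau_e=\lfloor64\Lambda/\Del_e^2\rfloor+1\le65\Lambda/\Del_e^2 .
\]
On $\mathcal G$, step 5 discards $e$ if both $e$ and the true edge at its node have $\sigma_e$ pulls. Also, a false exit $e$ takes part in at most $\tau_e$ sweeps together with an arm that is better by $\Del_e/2$ or more.

Fix a round at whose start the true leaf is live. Let $e$ be an exit at a node $v$ of the true path, on the stem $s$. Call $E_s$ \emph{good for $e$} if it contains $e$ and the values $\tau_{e'}$ of its false members $e'\ne e$ sum to at most $u$. We claim that on $\mathcal G$, when a player scans $s$ with a set that is good for $e$:
\begin{enumerate}
\item[(a)] if $e$ is true, the player pulls it at least $u$ times and follows it;
\item[(b)] if $e$ is false, the player discards it or completes $\min\{u,\sigma_e\}$ sweeps that include it.
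\end{enumerate}
At the nodes of $s$ above $v$ the main edge is true, so each member $e'$ of $E_s$ there is discarded within $\tau_{e'}$ sweeps. In case (a) the same holds for the false members at $v$, since $e$ is never discarded. In case (b), consider the first $\sigma_e$ sweeps at $v$, for as long as $e$ remains. Another false member $e'$ takes part in at most $\tau_{e'}$ of them. Indeed, if $\Del_{e'}\ge2\Del_e$ then $e$ is better than $e'$ by at least $\Del_{e'}/2$, and otherwise $\sigma_e\le\tau_{e'}$. In both cases, then, the earlier nodes and the other false members use at most $2u$ pulls. The remaining arms at $v$ are $e$, the main arm and possibly the true exit. The other $3u$ pulls cover $u$ sweeps of these, which proves the claim.

Next, $E_s$ is good for $e$ with probability at least $(1-1/D)W(e)/W(s)$. For a top exit this is immediate. For a non-top exit, use the second option of step 1, in which every exit is included with probability at most $2D/M$. The sum of the other $\tau_{e'}$ is independent of whether $e$ is included, and its mean is at most $130D\Lambda H/M\le u/2$. By Markov's inequality, the probability of a good set is at least
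\[
\frac1D\cdot\frac{2D\,W(e)}{W(s)}\cdot\frac12=\frac{W(e)}{W(s)} .
\]

Say that a player \emph{serves} $e$ if its sets are good for $e$ and for every true exit above $e$. By (a), on $\mathcal G$ such a player reaches the stem of $e$. Serving depends only on step 1, and the probabilities telescope along the at most $D$ stems involved. Each player therefore serves $e$ independently with probability at least $(1-1/D)^DW(e)/W\ge W(e)/(4W)$. If $e$ is heavy, the Chernoff bound shows that at least
\[
k_e=kW(e)/(8W)
\]
players serve it, except with probability $e^{-\Lambda}$. The nodes of the true path have as many exits as false edges, hence at most $H\le kT$. So all the heavy ones are served this often, in all rounds, except with probability $rkTe^{-\Lambda}\le1/16$.

Assume this event and $\mathcal G$, and let $e$ be an undiscarded heavy rival of the true leaf. By (b), $e$ has at least $\min\{k_eu,\sigma_e\}$ pooled pulls. So does the true edge at its node. If that edge is main, it is pulled in the same sweeps. If it is an exit, its weight is at least $W(e)$, so at least $k_e$ players serve it and (a) applies. Since $e$ was not discarded, we must have $k_eu<\sigma_e$. Summing over these rivals,
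\[
\sum_eW(e)\le\frac{8W}{ku}\sum_e\sigma_e\le\frac{136\Lambda H\,W}{ku}\le\frac{MW}k .
\]
Thus step 6 keeps the true leaf. The total failure probability is at most $1/128+1/16$.
\end{proof}

\begin{proof}[Proof (of Lemma~\ref{lem:shrink})]
Let $\cL'$ be the new live set, which we may assume is nonempty. New weights, denoted $W'$, are at most the old ones. Descend from the root as follows. Take the main edge if it has a leaf of $\cL'$ below it. Otherwise take the exit of largest old weight among those that do. We arrive at a leaf $\ell\in\cL'$, which need not be the true leaf. By construction, every edge that branches off this path and has a leaf of $\cL'$ below it is an undiscarded rival of $\ell$.

Suppose the path leaves a stem $s$ by the exit $e$. No leaf of $\cL'$ lies further down $s$, so
\[
W'(s)\le W'(e)+R(s)+M\cdot32\Lambda W/k ,
\]
where $R(s)$ is the total old weight of the undiscarded heavy rivals of $\ell$ on $s$. The last term bounds the rivals that are not heavy, of which at most $M$ are counted. For the stem of $\ell$ the same holds with $1$ in place of $W'(e)$, and without the other terms if it has no exits. Since $\ell$ survived step 6, $\sum_sR(s)\le MW/k$. Adding the inequalities gives
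\[
W'\le1+MW/k+32D\Lambda MW/k\le1+\lambda W/2 .
\]
If $\lambda W<2$, then $W'\le1$ because $W'$ is an integer. Otherwise $W'\le\lambda W$.
\end{proof}

\subsection{Lower Bound}\label{sec:lb}

The exponent of Theorem~\ref{thm:one} is optimal for every class.

\begin{theorem}\label{thm:lbone}
For all $k$ and $T$, we have $S_\Pi(k,1,T)=O\big(d\,k^{1/(d+1)}\log^2(2k)\big)$.
\end{theorem}

We first put combs in a convenient form. A \emph{target} of a $(d,b)$-comb is one of the $b^d$ leaves reached through $d$ teeth. We write it as $\omega=(e_1,\ldots,e_d)$, where $e_i$ is its tooth at level $i$.

\begin{lemma}\label{lem:clean}
For every $b$ there are a $(d,b)$-comb that is a $\Pi$-strategy, and for each target $\omega$ a policy $\pi_\omega\in\Pi$ taking the edges of its path, such that
\begin{enumerate}
\item[(i)] no arm labels two edges;
\item[(ii)] $\pi_\omega$ takes exactly one tooth in each of the $d$ fans on the path to $\omega$.
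\end{enumerate}
\end{lemma}

For a number of rounds $r$, take such a comb with
\[
b=\max\big\{4,\lceil k^{r/(r+d)}\rceil\big\},\qquad\text{and put}\qquad\Gamma=Cr^6\ln(2k),\qquad h=\Gamma Tb,
\]
where $C$ is a large absolute constant. We draw an instance $p$ with Bernoulli rewards. Choose the target $\omega=(e_1,\ldots,e_d)$ uniformly, and give every tooth $e$ an independent uniform label $y_e\in\{1,\ldots,b\}$. The means are
\[
p_e=\begin{cases}
\half+\sqrt{1/h}&\text{if } e\in\{e_1,\ldots,e_d\},\\
\half-\sqrt{y_e/h}&\text{if $e$ is any other tooth of an \emph{active} fan},\\
\half&\text{for all other arms}.
\end{cases}
\]
In the \emph{path distribution}, the active fans are the $d$ fans on the path to $\omega$. In the \emph{full distribution}, all fans are active. In both, the true leaf is $\omega$.

\begin{lemma}\label{lem:hard}
Let $p$ be drawn from the full distribution, or from the path distribution if $r$ divides $d$. Then any algorithm with $k$ players, $r$ rounds and $T$ pulls per player outputs $\omega$ with probability at most $1/2$.
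\end{lemma}

\begin{proof}[Proof (of Theorem~\ref{thm:lbone})]
Use the path distribution with $r=1$. At each level, the false edges are teeth $e$, which cost at most $h/y_e$, and at most one more edge, which costs $h$. Hence $\E[H]\le dh(2+\ln b)$. With probability at least $0.99$,
\begin{equation}\label{eq:cost}
H\le100\,dh(2+\ln b)=O\big(d\,r^6\,T\,k^{r/(r+d)}\log^2(2k)\big).
\end{equation}
By (ii), the arms taken by $\pi_\omega$ have mean at least $\half$, and all other arms have mean at most $\half$. Adding $\eta>0$ to the means of the former makes the instance realizable. It keeps the true leaf and does not increase the cost. For small $\eta$ it changes the law of any execution by at most $0.01$ in total variation. An algorithm that succeeds with probability $2/3$ on all realizable instances satisfying \eqref{eq:cost} would thus output $\omega$ with probability at least $0.99\cdot\frac23-0.01>\half$ on $p$. This contradicts Lemma~\ref{lem:hard}.
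\end{proof}

\subsubsection{Proofs of Lemmas}

\begin{proof}[Proof (of Lemma~\ref{lem:clean})]
Start with a $(d,b')$-comb, for a very large $b'$, and fix a policy for each of its leaves. We show by induction on $d$ that it restricts to a $(d,b)$-comb satisfying (ii). Apply the induction hypothesis below each tooth of the top fan. If that fan is wide, keep any $b$ of its teeth.

If it is long, number its teeth from the top, and number the $b^{d-1}$ targets below each tooth. A policy below tooth $i$ takes the path edge at every node $j<i$. Colour a pair $i<j$ by the set of indices $t$ such that the policy of the $t$th target below tooth $i$ takes tooth $j$. By Ramsey's theorem, there is a set of $\max\{b,2^{D+1}\}$ teeth all of whose pairs have the same colour. Suppose this colour contains some $t$. Then, within the set, the $t$th policy below tooth $i$ takes the tooth at node $j$ when $j\ge i$, and the path edge when $j<i$. Binary search for $i$ gives a complete binary $\Pi$-strategy of depth $D+1$, which is impossible. So the colour is empty, and we keep $b$ of these teeth.

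For (i), begin with a comb that satisfies (ii) and is much wider than $b$. Select $b$ teeth in one fan after another, from the top down. Selecting a tooth uses its arm and, in a long fan, the arm of the path edge at its node. At most $2(b+\cdots+b^d)$ arms are ever used. The arms within one fan are distinct, so each used arm rules out at most one tooth of the current fan. We can therefore always select teeth that use new arms only. This step preserves (ii), and it does not require $\Ldim(\Pi)$ to be finite.
\end{proof}

\begin{proof}[Proof (of Lemma~\ref{lem:hard})]
By averaging, we may assume that the algorithm is deterministic. Round $j$ refers to the pulls between the $(j-1)$th and the $j$th communication.

\medskip\noindent\emph{Reference instances.}
For $0\le j\le r$ let
\[
z_j=jd/r,\qquad i_j=\min\{d,\lfloor z_j\rfloor+1\},\qquad m_j=\min\{b,\lceil4b^{\,i_j-z_j}\rceil\}.
\]
Then $0\le i_j-z_j\le1$, so $b^{i_j-z_j}\le m_j\le5b^{i_j-z_j}$. Also $i_r=d$ and $m_r=4$. Define the instance $p^j$ by making two changes to $p$. First, give $e_{i_j}$ the mean $\half-\sqrt{y/h}$, with $y$ fresh and uniform in $\{1,\ldots,m_j\}$. Second, hide the levels $i>i_j$. In the full distribution this means giving $e_i$ the mean $\half-\sqrt{y_{e_i}/h}$. In the path distribution it means making the fan at level $i$ inactive.

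If $y$ were uniform in $\{1,\ldots,b\}$, then given $e_1,\ldots,e_{i_j-1}$, the instance $p^j$ would be independent of the remaining teeth of $\omega$. The actual law of $(\omega,p^j)$ arises from that one by conditioning on an event of probability $m_j/b$. Expectations of nonnegative variables therefore grow by a factor of at most $b/m_j$.

We draw two conclusions. First, on $p^r$ the algorithm outputs $\omega$ with probability at most $(b/4)(1/b)=1/4$. Second, let $A_i$ be the set consisting of the arm of $e_i$ and all arms below it. By (i), these sets are disjoint for different values of $e_i$. Hence any nonnegative vector $\bar n$ on the arms that has total mass at most $kT$ and is computed from a run on $p^j$ satisfies
\begin{equation}\label{eq:mass}
\E\,[\bar n(A_i)]\le\frac b{m_j}\cdot\frac{kT}{b^{\,i-i_j+1}}\le kT\,b^{\,z_j-i}\qquad(i_j\le i\le d).
\end{equation}

For $1\le j\le r$ define a vector $\delta_j$ on the arms, depending only on $\omega$. It equals $4m_j/h$ on $e_{i_j}$. In the full distribution it equals $4b/h$ on the teeth $e_i$ with $i>i_j$. In the path distribution it equals $4b/h$ on all teeth of the fans containing these $e_i$. It is zero elsewhere. Coordinatewise,
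\begin{equation}\label{eq:delta}
(p-p^{j'})^2\le\delta_j\qquad\text{for all } j'\ge j,
\end{equation}
because $i_{j'}\ge i_j$, and $m_{j'}\le m_j$ when $i_{j'}=i_j$.

Now let $\bar n$ be computed from a run on $p^{j-1}$, and apply \eqref{eq:mass} to $\E\langle\bar n,\delta_j\rangle$. The arm $e_{i_j}$ contributes at most $kT\,b^{z_{j-1}-i_j}\cdot20b^{i_j-z_j}/h=20kTb^{-d/r}/h$. There are other nonzero coordinates only if $i_j<d$. In the full distribution they lie in $A_{i_j+1}$, and $i_j+1\ge z_j+1$. In the path distribution they lie in $A_{i_j}$, and $i_j=z_j+1$ because $z_j$ is an integer. Either way they contribute at most $kT\,b^{-d/r-1}\cdot4b/h$. By the choice of $b$ and $h$,
\begin{equation}\label{eq:small}
\E\langle\bar n,\delta_j\rangle\le\frac{24k}{\Gamma\,b^{1+d/r}}\le\frac{24}\Gamma .
\end{equation}

\medskip\noindent\emph{Adaptivity within a round.}
Let $n_j$ be the vector of pull counts in round $j$. Let $\bar n_j$ be what its expectation would be, given the earlier rounds, if all arms had mean $\half$ during round $j$. Thus $\bar n_j$ is a function of the first $j-1$ rounds, and its mass is at most $kT$.

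Fix $\omega$, $p$ and the earlier rounds, and consider one player. Let $Z$ be the likelihood ratio of its observations in round $j$ under $p$ against means $\half$. All means are within $\gamma=\sqrt{b/h}=(\Gamma T)^{-1/2}$ of $\half$. By $\ln(1+x)\le x$, we can bound $\ln Z$ by a sum of at most $T$ terms in $[-2\gamma,2\gamma]$, whose conditional means under $p$ are at most $4\gamma^2$. Since $4/\Gamma+\half<\ln2$, the Azuma--Hoeffding inequality gives $\Pr_p[Z>2]\le e^{-\Gamma/32}\le1/k$. The player contributes at most $4bT/h=4/\Gamma$ to $\langle n_j,\delta_j\rangle$. Splitting on whether $Z\le2$ and summing over the players, we get
\begin{equation}\label{eq:adapt}
\E_p\big[\langle n_j,\delta_j\rangle\mid\text{earlier rounds}\big]\le2\langle\bar n_j,\delta_j\rangle+4/\Gamma .
\end{equation}

\medskip\noindent\emph{Change of measure.}
Let $\xi=\Gamma^{-1/2}$, and call round $j$ \emph{safe} if $\langle\bar n_j,\delta_j\rangle\le\xi$. This is determined by $\omega$ and the earlier rounds. Fix $\omega$, $p$ and $p^j$, and consider the history of the first $j$ rounds, cut off just before the first unsafe round. By the chain rule, \eqref{eq:kl}, \eqref{eq:delta} and \eqref{eq:adapt}, its law under $p$ has divergence at most $6r(2\xi+4/\Gamma)\le18r\xi$ from its law under $p^j$. By Pinsker's inequality, the two laws are within $3\sqrt{r\xi}$ in total variation.

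We now average over $\omega$ and the instances. On $p^{j-1}$, round $j$ is unsafe with probability at most $24\xi$, by \eqref{eq:small} and Markov's inequality. So on $p$, it is the first unsafe round with probability at most $24\xi+3\sqrt{r\xi}$. Comparing with $p^r$, the probability that all rounds are safe and the output is $\omega$ is at most $\frac14+3\sqrt{r\xi}$. The probability of success on $p$ is thus at most
\[
\tfrac14+(r+1)\big(24\xi+3\sqrt{r\xi}\big),
\]
which is at most $\half$ when $C$ is large.
\end{proof}

\section{Multiple Communication Rounds}\label{sec:multi}

Repeating Algorithm~\ref{alg} gives the tradeoff between rounds and speed-up.

\begin{theorem}\label{thm:multi}
Let $d=d(\Pi)<\infty$. There is a constant $c=c(\Pi)>0$ such that for every $\Pi$-strategy, every $r$ and $T\ge5rD$, $k$ players using $r$ rounds can find the true leaf with probability at least $2/3$ on every instance, realizable or not, of cost
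\[
H\le c\,T\,k^{r/(r+d)}/(r\Lambda^2).
\]
In particular, $\lceil d\log_2(2k)\rceil$ rounds give a speed-up of $\Omega(k/\log^3(2kT))$.
\end{theorem}

\begin{proof}
With $c_1=1/(66DB)$, execute Algorithm~\ref{alg} $r$ times using
\[
M=\big\lfloor c_1(k/\Lambda)^{r/(r+d)}\big\rfloor,\qquad u=\lfloor T/5rD\rfloor .
\]
If $M<2D$, one player suffices, as in the proof of Theorem~\ref{thm:one}. Otherwise $M\ge c_1k^{r/(r+d)}/(2\Lambda)$ and $u\ge T/(10rD)$, so Lemma~\ref{lem:survive} applies for small $c$. Moreover,
\[
\lambda^r\cdot BM^d=B\,(66D\Lambda/k)^rM^{r+d}\le B\,(66D)^rc_1^{r+d}\le1,
\]
and in particular $\lambda\le1$. By Lemmas~\ref{lem:initial} and~\ref{lem:shrink}, at most one leaf is live after $r$ rounds. For the last statement, note that $k^{d/(r+d)}\le2$ when $r\ge d\log_2k$.
\end{proof}

For every $r$ and $d$, this exponent is the best possible.

\begin{theorem}\label{thm:lbmulti}
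Let $d=d(\Pi)<\infty$. If $r$ divides $d$, if $d=1$, or if $\Pi=\Pi_d$, then
\[
S_\Pi(k,r,T)=O\big(d\,r^6\,k^{r/(r+d)}\log^2(2k)\big).
\]
The same bound holds for every class and every $r$ if the algorithm must also succeed on instances that are not realizable. In all cases, the bound holds with the exponent $r/(r+d)$ replaced by $\min\{r/(r+1),\,1/(1+\lfloor d/r\rfloor)\}$.
\end{theorem}

\begin{proof}
If $r$ divides $d$, the proof of Theorem~\ref{thm:lbone} applies unchanged. The cost bound \eqref{eq:cost} also holds for the full distribution, to which Lemma~\ref{lem:hard} applies for every $r$. This gives the statement about instances that need not be realizable. If $d=1$, the two distributions coincide. For $\Pi_d$, use wide fans with disjoint sets of actions, with context $i$ at level $i$. Then $e_i$ is the unique best arm of context $i$, so the full distribution is realizable.

Finally, Lemmas~\ref{lem:clean} and~\ref{lem:hard} remain valid when $d$ is replaced by a smaller positive integer $d'$. The last statement follows by taking $d'=1$, and $d'=r\lfloor d/r\rfloor$ when $r\le d$.
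\end{proof}

It remains to treat classes that are not online learnable. For them, collaboration helps only by an additive term.

\begin{theorem}\label{thm:infinite}
If $\Ldim(\Pi)=\infty$, then $S_\Pi(k,r,T)\le4+4\,(r\log_2(2k)+2)/T$.
\end{theorem}

\begin{proof}
Let $m=T+\lceil r\log_2(2k)\rceil+1$. The argument for Lemma~\ref{lem:clean}(i) gives an $(m,2)$-comb in which no arm labels two edges. Restrict it to a complete binary tree of depth $m$, and choose a leaf $\omega$ uniformly. Give reward $0$ to the edges that branch off the path to $\omega$, and Bernoulli rewards of mean $\half$ to all other arms. The cost is $4m$. As before, an arbitrarily small increase on the arms of a policy leading to $\omega$ makes the instance realizable. So it suffices to bound the success probability by $\half$.

Fix the randomness of the algorithm, and a fair coin for each player and time step. Order the leaves from left to right. A pull returns $0$ if $\omega$ lies below the sibling of the pulled edge, and returns the coin otherwise. Its outcome thus depends only on whether $\omega$ lies in a certain interval.

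Given the history, a player acts in a round of $t$ steps according to a binary decision tree with at most $2^t-1$ such tests. The endpoints of all the players' intervals cut the leaves into at most $2k\cdot2^t$ pieces, and the outcome of the round is constant on each piece. Hence at most $(2k)^r2^T\le2^{m-1}$ complete histories are possible, and each gives the right answer for at most one of the $2^m$ leaves.
\end{proof}

Theorem~\ref{thm:main} follows from Theorems~\ref{thm:multi}, \ref{thm:lbmulti} and~\ref{thm:infinite}.

\section{Conclusions and Further Research}

The $\sqrt k$ speed-up for best-arm identification is one case of a general law. The strategies of a policy class can all be distributed with little communication exactly when the class is online learnable, and the comb dimension determines what one round can achieve.

Several questions remain. When $d\ge2$ and $r$ does not divide $d$, we have not determined the exact exponent for every class. An algorithm that relies on realizability may learn from arms off the true path, so the answer could depend on more than $d$. Our constants depend on the class, exponentially in its Littlestone dimension, and the algorithm computes weights over the whole tree. Efficient versions for specific classes would be useful. Finally, our serial benchmark identifies best actions exactly. It would be interesting to know whether the same dividing line holds for agnostic policy optimization, where a learner may average over contexts without resolving any one of them.

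\end{document}
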